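# Functional Completeness in Church's Type Theory with and without Undefinedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of constants is *functionally complete* if every element of a type hierarchy can be defined from it by application and abstraction. Post's criterion recognizes the complete sets of Boolean connectives. This paper determines how far such a criterion can be extended in finite standard frames of Andrews' type theory $\mathcal Q_0$ and of Farmer's $\mathcal Q^{\rm u}_0$, which admits undefined terms. For the propositional types of either logic, we give an explicit, decidable criterion for constants of order at most three, and we prove that completeness is undecidable at order four, even for a single constant. With any fixed finite number $n\ge2$ of individuals, completeness is decidable at order two and undecidable at order three. We also show that, in every general model of $\mathcal Q^{\rm u}_0$, equality is definable from definite description alone.

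## 1 Introduction

Church's type theory [2] was first formulated with negation, disjunction, universal quantification, and description as its logical constants. Henkin [6] found that equality and description suffice, and Andrews built $\mathcal Q_0$ on these two notions [1]. Farmer's $\mathcal Q^{\rm u}_0$ [3] adapts $\mathcal Q_0$ to the way mathematicians handle undefined terms: functions may be partial, an improper description has no value, and a predicate is false of an undefined argument. The change affects the choice of primitives, and $\mathcal Q^{\rm u}_0$ has infinitely many description operators besides equality. A recent discussion of the primitives of type theory is [5].

Behind these choices lies a general question: which sets of constants can serve as primitives? For Boolean connectives Post [15] gave the answer. A set is complete exactly when it is contained in none of five classes. Finite criteria are also known for many-valued and partial functions [4, 9, 16]. In type theory, however, a constant can take functions as arguments and so can bind variables.

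We answer the question for finite hierarchies, either by a decision procedure or by proving that there is none. Give the base types order one, so that connectives have order two and generalized quantifiers have order three. Constants are presented by their tables.

**Main Theorem.** *In the standard semantics of either $\mathcal Q_0$ or $\mathcal Q^{\rm u}_0$, functional completeness of a finite set of constants has the following status.*

| Hierarchy | Decidable | Undecidable ($\Sigma_1$-complete) |
|---|---|---|
| Propositional types | order $\le3$ | order $\le4$, even for one constant |
| All types, with $n$ individuals, for each fixed finite $n\ge2$ | order $\le2$ | order $\le3$ |

The result at propositional order three comes from an explicit extension of Post's criterion. For total functions, his five classes are replaced by seven classes and two infinite series. Undefinedness changes the list but leaves the boundary of decidability where it was.

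Undefinedness also allows a choice of primitives that reverses Henkin's emphasis on equality. We show that $\mathcal Q^{\rm u}_0$ needs only its description operators. This result holds in all general models, finite or not.

The closest earlier results concern the definability of a given functional. Loader [11] proved that $\lambda$-definability in finite hierarchies is undecidable, and Joly [7] obtained this over a two-element base. One might try to reduce definability to completeness by adding a constant that returns the Sheffer stroke when handed the target functional. But that constant can be used under an abstraction, where bound variables may supply the target. The natural remedy is to test terms only on arguments that are themselves definable. Such testing is undecidable for finitary PCF, whose base has three elements [12]. Over two elements it is decidable when the constants are the truth values [14] or the truth values and conjunction [10]. Our reduction therefore uses a different construction, in which rigid random relations over $\mathbb F_2$ certify the steps of a counter machine.

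Two substantial results are used without proof: Post's description of the Boolean clones and Minsky's theorem on two-counter machines. The invariance method of section 4 adapts the Kripke logical relations of Plotkin [17] and of Jung and Tiuryn [8].

Section 2 fixes the syntax and semantics, and section 3 defines equality from description. Section 4 proves the general lemmas and settles order two. Section 5 gives the criterion for order three. Sections 6 and 7 prove the undecidability results, and section 8 concludes.

## 2 Syntax and Semantics

The base types are $o$ (truth values) and $\imath$ (individuals). We write $\alpha\to\beta$ for the type written $(\beta\alpha)$ in [1, 3]. Arrows associate to the right, $\alpha^k\to\beta$ has $k$ arguments of type $\alpha$, and $\kappa$ abbreviates $o\to o$. A type is *propositional* if $\imath$ does not occur in it. Base types have order 1, and
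$$\mathrm{ord}(\alpha\to\beta)=\max(\mathrm{ord}(\alpha)+1,\mathrm{ord}(\beta)).$$

Let $D_o=\{0,1\}$, with 0 as falsehood. For finite $n\ge2$, let $D_\imath$ have $n$ elements.

1. In the *total frame* $\mathcal T_n$, each $D_{\alpha\to\beta}$ consists of all total functions from $D_\alpha$ to $D_\beta$.
2. In the *partial frame* $\mathcal U_n$, it consists of all total functions if $\beta=o$, and of all partial and total functions otherwise.

These are standard frames for $\mathcal Q_0$ and $\mathcal Q^{\rm u}_0$, respectively. Their restrictions to propositional types are called $\mathcal T_0$ and $\mathcal U_0$. Except in Theorem 1, we work in one of these frames.

In a partial frame, put $D^\bot_\alpha=D_\alpha\cup\{\bot\}$ for $\alpha\ne o$, where $\bot$ marks the absence of a value. In all other cases put $D^\bot_\alpha=D_\alpha$. To *fail* is to have value 0 at type $o$ and value $\bot$ at any other type. Application, written $a\cdot b$, gives $a(b)$ if neither $a$ nor $b$ is $\bot$ and $a$ is defined at $b$. Otherwise it fails. Variables, constants, and abstractions always have values. This is the valuation of [3]. A function of several arguments is curried so that its applications to fewer arguments are always defined.

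If $u$ has a type other than $o$, let $s\restriction u$ abbreviate $(\lambda z.s)\,u$ with $z$ new. This term has the value of $s$ when $u$ is defined, and it fails otherwise.

Let $B$ be a set of elements of a frame. A *$B$-term* is built by application and abstraction from variables and from constants naming the members of $B$. No other logical constants are available. An element $a$ is *definable from $B$* if some $B$-term, all of whose free variables have base types, has value $a$ under every assignment. The set $B$ is *complete* if every element of the frame is definable from it. Definability is transitive.

**Note 1 (Dummy Variables).** Free variables are allowed so that $x\vee\neg x$ counts as a definition of truth, as it does for Post. Such a dummy variable can be replaced by any variable or constant of its type. ■

## 3 Definite Description as the Only Primitive

The logical constants of $\mathcal Q^{\rm u}_0$ are equality $\mathsf Q_\alpha:\alpha\to\alpha\to o$ and, for $\alpha\ne o$, description $\iota_\alpha:(\alpha\to o)\to\alpha$. In a general model, $\iota_\alpha$ sends each singleton to its member and is undefined on all other predicates.

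**Theorem 1 (Description Theorem).** *For each $\alpha$ there is a closed term, whose only constants are description operators, that has the same value as $\mathsf Q_\alpha$ in every general model of $\mathcal Q^{\rm u}_0$.*

*Proof.* In a general model, $D_\kappa$ contains all four unary Boolean functions. Only the constant function 1 satisfies $f(f0)=1$, whereas three functions satisfy $f(f1)=1$. Hence
$$W=\lambda x.\,\iota_\kappa(\lambda f.\,f(fx))$$
sends 0 to the constant function 1 and is undefined at 1. Therefore
$$\mathrm{not}=\lambda x.\,Wxx,\qquad \mathrm{and}=\lambda x\lambda y.\,\bigl(y\restriction W(\mathrm{not}\,x)\bigr)$$
denote negation and conjunction. These define the biconditional $\mathsf Q_o$.

Let $\alpha\ne o$. The formula $q(\iota_\alpha q)$ is true when $q$ is a singleton. Otherwise its argument is undefined, and so it is false. Consider
$$\lambda x.\ \iota_{\alpha\to o}\bigl(\lambda q.\ \mathrm{and}\,(qx)\,(q(\iota_\alpha q))\bigr).$$
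The condition on $q$ says that $q$ is the singleton of $x$. That singleton belongs to the model, being the value of $\mathsf Q_\alpha x$. Thus the displayed term denotes $\mathsf Q_\alpha$. ∎

**Note 2 (The Role of Undefinedness).** The proof uses two conventions absent from $\mathcal Q_0$: improper descriptions are undefined, and improper applications of type $o$ are false. By Farmer's completeness theorem [3], the resulting equations are theorems of $\mathcal Q^{\rm u}_0$. ■

## 4 Some Metatheorems

A *guard* is an element of some type $o\to\alpha$, with $\alpha\ne o$, that is defined at 1 and undefined at 0. Let $G$ be the following finite set of elements of order at most two:

1. the Sheffer stroke $\mathrm{nand}$;
2. if $n\ge2$, every individual, equality on individuals, and the conditional of type $o\to\imath\to\imath\to\imath$;
3. in a partial frame, one guard, of type $o\to\kappa$ if $n=0$ and of type $o\to\imath$ otherwise.

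The next lemma is a variant of Henkin's theorem that every element of a propositional type has a name [6].

**Lemma 2 (Basis Lemma).** *The set $G$ is complete, and it remains complete if its guard is replaced by any other guard.*

*Proof.* We prove two statements by induction on $\alpha$.

(a) For $m\ge1$, every function $F:\{0,1\}^m\to D^\bot_\alpha$ is given by a $G$-term in Boolean variables $x_1,\dots,x_m$.

(b) There are definable *tests* $e_1,\dots,e_k:\alpha\to o$ such that $a\mapsto(e_1\cdot a,\dots,e_k\cdot a)$ is injective on $D_\alpha^\bot$.

Both are clear for $o$. At other types it suffices in (a) to find a term that is correct wherever $F\ne\bot$. In a partial frame we then restrict that term by $g\,u$, where $g$ is the guard and the Boolean term $u$ expresses $F\neq\bot$.

For $\imath$, use nested conditionals in (a), and comparison with each individual in (b).

Let $\alpha=\beta\to\gamma$, and let $e_1,\dots,e_k$ be the tests for $\beta$. Choose $F':\{0,1\}^{m+k}\to D^\bot_\gamma$ with
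$$F'(x,e_1\cdot b,\dots,e_k\cdot b)=F(x)\cdot b\qquad(b\in D_\beta).$$
In a term for $F'$, substitute $e_1y,\dots,e_ky$ for the last $k$ variables and abstract $y$. This proves (a). For (b), take $\lambda f.1$ and all $\lambda f.\,e(fb)$, where $e$ is a test for $\gamma$ and $b\in D_\beta$. Each $b$ is definable by (a) for $\beta$.

Completeness is the case of (a) in which $F$ is constant. ∎

Thus $B$ is complete iff it defines the finitely many members of $G$. Since terms can be enumerated and evaluated, *completeness of finite sets is recursively enumerable*. The lemma also shows that $\{\iota_\kappa\}$ is complete in $\mathcal U_0$, because $\lambda x.\,W(\mathrm{not}\,x)$ is a guard. This constant has order four.

We next give a method for proving incompleteness. A *family* of type $\alpha$ over a set $X$ is a function $A:X\to D^\bot_\alpha$. Its *domain* is the set where it differs from $\bot$. Families are applied pointwise. The *restriction* $A\restriction U$ agrees with $A$ on $U$ and fails elsewhere.

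An *invariant* consists of the following data.

1. A collection of finite sets, called *worlds*, and a collection of *maps* between them that contains the identities and is closed under composition.
2. For each world $X$, a set $\Delta(X)$ of subsets of $X$ that contains $X$. These sets are closed under intersections and under preimages by maps. In a total frame, $\Delta(X)=\{X\}$.
3. For each base type and world $X$, a set of *good* families, all with domains in $\Delta(X)$. Goodness is preserved by precomposition with maps and by restriction to members of $\Delta(X)$.

A family $F$ of type $\alpha\to\beta$ over $X$ is *good* if its domain is in $\Delta(X)$ and $(F\circ h)\cdot A$ is good for every map $h:X'\to X$ and every good $A$ of type $\alpha$ over $X'$. An element is *good* if its constant family over every world is good.

Precomposition preserves goodness at all types. Consequently, an element $\Phi$ of type $\tau_1\to\dots\to\tau_r\to\beta$ is good if it passes the following test.

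(†) For all good $A_1,\dots,A_j$ over a common world $X$, the family $\Phi\cdot A_1\cdots A_j$ has its domain in $\Delta(X)$ when $j<r$, and is good when $j=r$.

**Lemma 3 (Invariance Lemma).** *Suppose every member of $B$ is good. If the free variables of a $B$-term are assigned good families with domain $X$, then the family of values of the term is good.*

*Proof.* Restriction to $U\in\Delta(X)$ preserves goodness. This follows by induction on types from
$$((F\restriction U)\circ h)\cdot A=((F\circ h)\cdot A)\restriction h^{-1}(U).$$

We prove a stronger statement by induction on the term $t$. Assign good families to its free variables, and let $U\in\Delta(X)$ be contained in all their domains. Then the family $t_U$, which has the value of $t$ on $U$ and fails elsewhere, is good.

For a variable or constant, $t_U$ is a restriction of a good family. For an application, $(st)_U=s_U\cdot t_U$. The family $(\lambda x.t)_U$ has domain $U$, and
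$$((\lambda x.t)_U\circ h)\cdot A=t_{U'},\qquad U'=h^{-1}(U)\cap\mathrm{dom}\,A.$$
On the right, $x$ is assigned $A$ and the other families are precomposed with $h$. That family is good by induction. ∎

**Theorem 4 (Decidability at Order Two).** *For $n\ge2$, completeness of finite sets of elements of order at most two is decidable in $\mathcal T_n$ and $\mathcal U_n$.*

*Proof.* A member $g$ of $G$ is definable iff its full application $g\,\bar x$ is expressed by a $B$-term in $\bar x$ and one dummy variable of each base type. Let $X$ be the finite set of assignments to these variables. Take $X$ as the only world and the identity as the only map.

Generate the least $\Delta(X)$ and the least sets of good base-type families that contain the variables, satisfy the requirements on an invariant, and satisfy (†) for each member of $B$, with $\beta$ a base type. All arguments here have base types, so this is a finite computation.

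Each generated family is the value of a term. Each generated subset is the domain of a term of a type other than $o$. Indeed, restrictions and intersections are both expressed by $s\restriction u$. Conversely, Lemma 3 shows that every base-type term in these variables gives a generated family. We can therefore decide whether each $g\in G$ is definable. ∎

## 5 A Completeness Criterion for Order Three

All types in this section are propositional, and Boolean functions have at least one variable. A *clone* is a set of Boolean functions that contains the projections and is closed under composition. We use the following clones.

- $\Omega$: all Boolean functions.
- $\mathsf I$: projections and constants.
- $\mathsf N$: functions depending on at most one variable.
- $\mathsf{And}$ and $\mathsf{Or}$: the constants together with the conjunctions, respectively disjunctions, of variables.
- $\mathsf L$, $\mathsf M$, and $\mathsf{SD}$: the affine, monotone, and self-dual functions.
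- $\mathsf S^k$, for finite $k\ge1$: the functions $f$ such that any $k$ members of $f^{-1}(1)$, repetitions allowed, have a common coordinate equal to 1.
- $\mathsf S^\infty=\bigcap_k\mathsf S^k$: the functions bounded above by one of their variables.
- $\tilde{\mathsf S}^k$: the dual of $\mathsf S^k$, obtained by exchanging 0 and 1.

Thus $\mathsf S^1$ and $\tilde{\mathsf S}^1$ consist of the functions preserving 0 and 1, respectively. Each $\mathsf S^k$ is downward closed in the pointwise order. We need three facts from Post's classification [15]; see also [9].

**(P1)** Every clone other than $\Omega$ is contained in $\mathsf S^1$, $\tilde{\mathsf S}^1$, $\mathsf{SD}$, $\mathsf L$, or $\mathsf M$.

**(P2)** The clones containing both constants are $\mathsf I,\mathsf N,\mathsf{And},\mathsf{Or},\mathsf L,\mathsf M,\Omega$.

**(P3)** Let $C$ be a clone contained in neither $\mathsf L$ nor $\mathsf M$. If $0\in C\subseteq\mathsf S^1$, then $C=\mathsf S^k$ for some $1\le k\le\infty$, and dually. If $C\subseteq\mathsf{SD}$ and $C\not\subseteq\mathsf S^1$, then $C=\mathsf{SD}$.

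To handle undefinedness we record domains as well as values. A *system* is a pair $(C,\Delta)$, where $C$ is a clone and $\Delta$ is a set of Boolean functions such that:

1. $\Delta$ contains 1 and is closed under conjunction;
2. $\Delta$ is closed under substitution of members of $C$ for variables;
3. $f\wedge d\in C$ whenever $f\in C$ and $d\in\Delta$.

Let $A$ be a family of type $o^k\to o$ over $\{0,1\}^m$, with $k\ge0$ and $m\ge1$. Its *value component* is the Boolean function $(x,y)\mapsto A(x)\cdot y_1\cdots y_k$. For $0\le j<k$, its $j$th *domain component* is the Boolean function expressing $A(x)\cdot y_1\cdots y_j\ne\bot$. The components determine $A$. We say that $A$ *lies in* $(C,\Delta)$ if its value component is in $C$ and its domain components are in $\Delta$.

An element $\Phi:\tau_1\to\dots\to\tau_r\to o$ of order at most three *preserves* $(C,\Delta)$ if the following holds for all families $A_1,\dots,A_r$ over a common $\{0,1\}^m$ that lie in the system. The function $\Phi\cdot A_1\cdots A_r$ is in $C$, and for $j<r$ the characteristic function of the domain of $\Phi\cdot A_1\cdots A_j$ is in $\Delta$. A set preserves a system if all its members do. In $\mathcal T_0$ we always take $\Delta=\{1\}$ and speak of preserving $C$.

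For a set $B$, consider the $B$-terms with only Boolean free variables. Let $C_B$ consist of the functions given by those of type $o$. Let $\Delta_B$ consist of the characteristic functions of the domains of the others.

**Lemma 5.** *Let $B$ consist of elements of order at most three. Then $(C_B,\Delta_B)$ is the least system preserved by $B$. The set $B$ is complete in $\mathcal T_0$ iff $C_B=\Omega$, and in $\mathcal U_0$ iff $C_B=\Delta_B=\Omega$.*

*Proof.* Substitution and restriction of terms show that the pair is a system. Suppose a family lies in it. Take a term $t$ for its value component and terms $u_j$ whose domains are its domain components. Put $t_k=t$ and $t_j=(\lambda y_{j+1}.t_{j+1})\restriction u_j$. Then $t_0$ gives the family. Applying members of $B$ to such terms shows that $B$ preserves the system.

Now let $B$ preserve $(C,\Delta)$. Form an invariant with worlds $\{0,1\}^m$ for $m\ge1$, and with maps whose components are projections. Its distinguished subsets are given by $\Delta$, and its good Boolean families by $C$.

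By induction on $k$, a family $F$ of type $o^k\to o$ is good iff it lies in the system. For one direction, apply $F$ to a new coordinate. For the other, the components of $(F\circ h)\cdot a$, with $a\in C$, result from those of $F$ by substituting members of $C$. Hence every member of $B$ satisfies (†). Lemma 3 gives $C_B\subseteq C$ and $\Delta_B\subseteq\Delta$.

The last assertion follows from Lemma 2. ∎

Let $\mathsf P$ be the set of Boolean functions with value 1 at the zero tuple.

**Theorem 6 (Completeness Criterion).** *Let $B$ be a set of elements of order at most three.*

1. *In $\mathcal T_0$, $B$ is incomplete iff it preserves one of*
$$\mathsf I,\ \mathsf N,\ \mathsf{And},\ \mathsf{Or},\ \mathsf L,\ \mathsf M,\ \mathsf{SD},\ \mathsf S^k,\ \tilde{\mathsf S}^k\qquad(1\le k\le\infty).$$
2. *In $\mathcal U_0$, $B$ is incomplete iff it preserves one of the following systems:*
   - (a) *$(C,\{1\})$ or $(C,\{0,1\})$, with $C$ one of the seven clones in (P2);*
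   - (b) *$(\mathsf{And},\mathsf{And})$, $(\mathsf M,\mathsf M)$, or $(\tilde{\mathsf S}^1,\tilde{\mathsf S}^1)$;*
   - (c) *$(\mathsf S^k,\Delta)$, with $1\le k\le\infty$ and $\Delta$ one of*
$$\mathsf P,\quad \mathsf P\cup\{0\},\quad \mathsf S^k\cup\{1\},\quad \mathsf S^k\cup\mathsf P,\quad\Omega.$$

*Proof.* Each listed pair satisfies the three conditions on a system, so preservation implies incompleteness by Lemma 5.

Conversely, let $B$ be incomplete. We may add truth values to $B$, since $B$ preserves the system of the enlarged set. The functions of that system arise from those of $(C_B,\Delta_B)$ by substituting the added values.

*Part 1.* If $C_{B\cup\{0,1\}}\ne\Omega$, apply (P2). Otherwise $C_B$ is contained in neither $\mathsf L$ nor $\mathsf M$. If it is contained in $\mathsf S^1$ or $\tilde{\mathsf S}^1$, add 0 or 1, respectively, and apply (P3). In the remaining case, (P1) and (P3) give $C_B=\mathsf{SD}$.

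*Part 2.* Suppose first that the system $(C,\Delta)$ of $B\cup\{0,1\}$ is not $(\Omega,\Omega)$. If $\Delta$ contains only constants, the system is listed in (a).

Otherwise, every member of $\Delta$ is monotone. For a nonmonotone member would yield $\neg x\in\Delta$ on substituting constants, hence $y\wedge\neg x\in C$, and then $C=\Delta=\Omega$. A nonconstant member therefore yields $x\in\Delta$, so $C\subseteq\Delta$. Also $\Delta\subseteq C$, because $d=1\wedge d$. Thus $C=\Delta$ is monotone and contains conjunction. By (P2) it is $\mathsf{And}$ or $\mathsf M$.

Now suppose that $B\cup\{0,1\}$ is complete. Then $C_B$ is contained in neither $\mathsf L$ nor $\mathsf M$, and $\Delta_B$ has a nonconstant member $d$. If $C_B$ were $\Omega$, substitution into $d$ would give $\Delta_B=\Omega$, contrary to assumption. The member $y\wedge d(x)$ of $C_B$ is not self-dual, since it equals 1 on fewer than half of its inputs. By (P1), two cases remain.

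*Case 1: $C_B\subseteq\tilde{\mathsf S}^1$.* Let $(C,\Delta)$ be the system of $B\cup\{1\}$. By (P3), $C=\tilde{\mathsf S}^k$ for some $k$. Condition 3 on systems gives $\Delta\subseteq\tilde{\mathsf S}^1$. Choose $a$ with $d(a)=0$. The function $y\wedge d(x)$ vanishes at $(0,\bar1)$ and $(1,a)$, which have no common zero coordinate. Hence $k=1$.

Given $e\in\tilde{\mathsf S}^1$, send $z$ to $\bar1$ if $e(z)=1$ and to $a$ otherwise. This map has components in $C$, and its composite with $d$ is $e$. Thus $\Delta=\tilde{\mathsf S}^1$.

*Case 2: $C_B\subseteq\mathsf S^1$.* Let $(C,\Delta)$ be the system of $B\cup\{0\}$. By (P3), $C=\mathsf S^k$ for some $k$. Split $\Delta$ into $\Delta_0$ and $\Delta_1$ according to the value at the zero tuple.

If $\Delta_1$ has a nonconstant member, substituting $x$ and 0 gives $\neg x\in\Delta$. The characteristic function of a single nonzero tuple belongs to $\mathsf S^k$. The negations of these functions, and their conjunctions, then give $\Delta_1=\mathsf P$. So $\Delta_1$ is $\{1\}$ or $\mathsf P$.

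The set $\Delta_0$ is downward closed, because $e\le d'\in\Delta_0$ implies
$$e=d'(x_1\wedge e,\dots,x_m\wedge e).$$
If it has a nonzero member, substituting $x$ and 0 gives $x\in\Delta_0$, and so $\mathsf S^k\subseteq\Delta_0$. Hence, if $\Delta_0\subseteq\mathsf S^k$, then $\Delta_0$ is $\emptyset$, $\{0\}$, or $\mathsf S^k$. As $\Delta$ has a nonconstant member, it is then one of the first four sets in (c).

Finally, suppose $d^*\in\Delta_0\setminus\mathsf S^k$. We show that $B$ preserves $(\mathsf S^k,\Omega)$. If not, some $\Phi\in B$ sends families lying in that system to a function $g(x)\notin\mathsf S^k$. Add new variables $z$, and restrict these families to the set where $d^*(z)=1$. Their value components remain in $\mathsf S^k$. Their domain components are now bounded by $d^*(z)$, and so belong to $\Delta_0$. The new output is therefore in $\mathsf S^k$.

That output is at least $g(x)\wedge d^*(z)$. But pairing the tuples that exclude $g$ and $d^*$ from $\mathsf S^k$ excludes this conjunction as well. (For $k=\infty$, use a common finite number of tuples.) This contradicts downward closure. ∎

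**Theorem 7 (Decidability at Order Three).** *Completeness of finite sets of elements of order at most three is decidable in $\mathcal T_0$ and $\mathcal U_0$.*

*Proof.* We show that it is decidable whether a given $\Phi$ preserves a given entry of Theorem 6. Then incompleteness, like completeness, is recursively enumerable, and the theorem follows.

It suffices to bound the number $m$ of variables in a counterexample. Suppose families over $\{0,1\}^m$ lie in the system, but an output function $g$ is outside the class $K$ in which it is required to lie.

Call a set of tuples a *witness* if no member of $K$ agrees with $g$ on it. If there is a witness of size $s$, identify the variables that agree on all its tuples. This leaves at most $2^s$ variables. The argument families still lie in the system. The output is still outside $K$, since otherwise, reading it as a function of one representative of each class of variables, we would contradict the choice of witness.

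Witnesses of size at most four exist for $\mathsf I$, $\mathsf N$, $\mathsf{And}$, $\mathsf{Or}$, $\mathsf L$, $\mathsf M$, and $\mathsf{SD}$. They exhibit dependence on two variables, or failure to preserve $\wedge$, $\vee$, $x+y+z$, $\le$, or $\neg$; note that $\mathsf I=\mathsf N\cap\mathsf M$. Two tuples suffice for $\{1\}$, $\{0,1\}$, $\mathsf P$, and $\mathsf P\cup\{0\}$. For a class with a finite parameter $k$, $k+1$ tuples suffice.

Up to duality in $\mathcal T_0$, the remaining classes are $\mathsf S^\infty$, $\mathsf S^\infty\cup\{1\}$, and $\mathsf S^\infty\cup\mathsf P$. If $g(\bar0)=1$, there is a witness of size at most two. So assume that $g(\bar0)=0$, that $g$ is bounded by no variable, and that $m\ge2$.

Let $s$ be the total number of components of the argument families. For each component that is bounded by some $x_j$, choose one such index $j$. Extend the chosen indices to a set $J$ with $2\le|J|\le s+2$. For each $j\in J$, choose $a^j$ with $g(a^j)=1$ and $a^j_j=0$. Define $h: \{0,1\}^J\to\{0,1\}^m$ by sending the tuple whose only zero is at $j$ to $a^j$, and every other tuple to $\bar0$.

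Then $h(\bar0)=\bar0$, and $h(z)_j\le z_j$ for $j\in J$. After precomposition with $h$, a component in $\mathsf S^\infty$ or $\mathsf P$ therefore remains there, and a constant component remains constant. So the new argument families lie in the system. But $g\circ h$ vanishes at $\bar0$ and is bounded by no variable. It is a counterexample with at most $s+2$ variables. ∎

**Note 3 (No Finite List).** In $\mathcal T_0$, finitely many incomplete sets cannot contain all the incomplete sets of order at most three. For $k\ge2$, let $\theta_k$ be the $k$-ary function that is true when at most one argument is 0. Let $\Phi_k(f)=1$ iff $f=\theta_k$.

Then $\Phi_k$ preserves $\mathsf S^k$. Indeed, if its output violated the defining condition at $k$ tuples, pairing these with the $k$ tuples having exactly one zero would give a violation for its argument. Thus $\mathsf S^k\cup\{\Phi_k\}$ is incomplete. But for $j<k$ we have $\theta_k\in\mathsf S^j$. So the union of any two of these sets defines both 1 and $x\wedge\neg y$, and is complete. ■

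## 6 An Undecidable Separation Problem

This section contains the combinatorial part of the undecidability proof. It involves no types.

A *two-counter machine* has a finite set of states, including $q_0$ and $q_{\rm fin}$, and finitely many instructions. An instruction moves from a state $q$ to a state $q'$ while incrementing one counter, decrementing it if it is positive, or checking that it is zero. The machine *halts* if a configuration with state $q_{\rm fin}$ is reachable from $(q_0,0,0)$. Halting is $\Sigma_1$-complete [13].

Fix a machine. Its *labels* are its states and two further symbols $\mathsf s$ and $\mathsf z$. The rank of an affine map is the dimension of its image.

**Lemma 8 (Rigidity Lemma).** *One can compute an integer $e\ge1$ and, for $c=2e$ and $V=\mathbb F_2^c$, a relation $R_f\subseteq V^3$ for each label $f$, with the following properties.*

**(R1)** *Every affine subspace of $V^3$ of dimension at least $e$ meets both $R_f$ and its complement.*

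**(R2)** *Let $a\in V^2$, and let $\varphi:V\to V^3$ be affine of rank at least $e$. If $(a,v)\in R_f$ implies $\varphi(v)\in R_g$ for all $v$, then $f=g$ and $\varphi(v)=(a,v)$ for all $v$.*

*Proof.* Decide each membership $w\in R_f$ by an independent fair coin, indexed by $(f,w)$. There are $2^{O(e^2)}$ affine subspaces of dimension $e$. Each violates (R1) for a given label with probability $2^{1-2^e}$.

There are also $2^{O(e^2)}$ choices of $f,g,a,\varphi$. Fix one for which the conclusion of (R2) is false. The set of $v$ with $(f,(a,v))=(g,\varphi(v))$ is empty or a proper affine subspace of $V$. The fibers of $\varphi$ have size at most $2^{c-e}$. We can therefore choose $2^{e-1}$ vectors outside that set with distinct images under $\varphi$.

Each chosen $v$ determines a pair of distinct coins, $(f,(a,v))$ and $(g,\varphi(v))$. Each pair meets at most two other pairs, so at least $2^{e-1}/3$ of the pairs are mutually disjoint. Each of those refutes the hypothesis of (R2) with probability $1/4$, independently. That hypothesis thus holds with probability at most $(3/4)^{2^{e-1}/3}$.

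The total probability of a violation tends to zero as $e$ grows. Exhaustive search finds the relations. ∎

We write $f(a,b,v)$ for $(a,b,v)\in R_f$. An *atom* on $V^n$ is a pair $(g,\ell)$ consisting of a label and an affine map $\ell:V^n\to V^3$. It *holds* at $x=(x_1,\dots,x_n)$ if $\ell(x)\in R_g$. It is *trivial* if it holds everywhere. By (R1), a trivial atom has rank less than $e$. In particular, *an atom with some projection $x_i$ as one of its three entries is not trivial*.

A *diagram* on $V^n$ is a sequence of $n$ atoms, called *records*, of the form
$$f_i\bigl(a_i(x_1,\dots,x_{i-1}),\,x_i\bigr)\qquad(1\le i\le n),$$
with each $a_i:V^{i-1}\to V^2$ affine. Let $X^\circ$ be the set of points at which all the records hold. By (R1), a tuple satisfying the first $i$ records extends to a point of $X^\circ$.

The next lemma says that a diagram implies no atoms by accident, however long it is.

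**Lemma 9 (Record Lemma).** *An atom that holds throughout $X^\circ$ is trivial or is one of the records.*

*Proof.* Let $\ell$ be an affine map from $V^n$ to any vector space over $\mathbb F_2$. Write $\ell(x)=\ell(0)+\sum_j\ell_j(x_j)$ with each $\ell_j$ linear, and put
$$L_j=\sum_{k\ge j}\mathrm{im}\,\ell_k,\qquad L_{n+1}=0.$$
Call $j$ *heavy* if $\dim L_j-\dim L_{j+1}>e$.

*Claim.* Suppose that no index greater than $i$ is heavy and that $x_1,\dots,x_i$ satisfy the first $i$ records. Then every $w\in\ell(x_1,\dots,x_i,\bar0)+L_{i+1}$ equals $\ell(x)$ for some extension $x\in X^\circ$.

To prove the claim, choose $x_{i+1},\dots,x_n$ in turn, maintaining
$$w\in\ell(x_1,\dots,x_j,\bar0)+L_{j+1}.$$
The choices of $x_j$ that maintain this form a fiber of the linear surjection $V\to L_j/L_{j+1}$. The fiber has dimension at least $c-e=e$. By (R1), one of its points satisfies record $j$. At the end, $w=\ell(x)$.

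A map into $\mathbb F_2$ has no heavy indices. The claim with $i=0$ thus shows that an affine form vanishing on $X^\circ$ vanishes everywhere. Hence affine maps that agree on $X^\circ$ are equal.

Now let $(g,\ell)$ hold throughout $X^\circ$. If no index is heavy, then $\ell(V^n)=\ell(X^\circ)\subseteq R_g$, and the atom is trivial.

Otherwise let $i$ be the last heavy index. Fix $x_1,\dots,x_{i-1}$ satisfying their records, and fix $w\in L_{i+1}$. The map
$$\varphi(v)=\ell(x_1,\dots,x_{i-1},v,\bar0)+w$$
has rank greater than $e$. By the claim, it sends every $v$ satisfying record $i$ into $R_g$. Thus (R2) gives $g=f_i$ and $\varphi(v)=(a_i(x_1,\dots,x_{i-1}),v)$. Since $w$ was arbitrary, $L_{i+1}=0$. It follows that $\ell$ agrees with the map of record $i$ on $X^\circ$, and therefore everywhere. ∎

We associate *rules* with the machine. A rule has parameters $p=(a,b,u,w)\in V^4$, a premise, and a conclusion involving a new vector $v$. There is one successor rule, and one rule for each instruction from $q$ to $q'$.

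| Rule | Premise | Conclusion |
|---|---|---|
| successor | true | $\mathsf s(a,0,v)$ |
| increment counter 1 | $q(a,b,u)\wedge\mathsf s(a,0,w)$ | $q'(w,b,v)$ |
| decrement counter 1 | $q(a,b,u)\wedge\mathsf s(w,0,a)$ | $q'(w,b,v)$ |
| counter 1 is zero | $q(a,b,u)\wedge\mathsf z(0,0,a)$ | $q'(a,b,v)$ |

For counter 2, replace $a$ by $b$ in the second atom of the premise, and replace the conclusion $q'(w,b,v)$ by $q'(a,w,v)$.

For a rule $\rho$, let $H_\rho(p)$ be the set of $v$ for which the premise implies the conclusion. It is nonempty by (R1), and it is all of $V$ when the premise is false.

The *admissible* subsets of the spaces $\mathbb F_2^m$, $m\ge0$, are defined inductively.

1. The empty set, the whole space, and $\ell^{-1}(R_{q_{\rm fin}})$ for any affine $\ell:\mathbb F_2^m\to V^3$ are admissible.
2. The intersection of two admissible subsets of a space is admissible.
3. If $O\subseteq\mathbb F_2^m\times V$ is admissible, $\rho$ is a rule, and $p:\mathbb F_2^m\to V^4$ is affine, then the following set is admissible:
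$$\Box_{\rho,p}O=\{x:(x,v)\in O\text{ for all }v\in H_\rho(p(x))\}.$$

By induction, affine preimages of admissible sets are admissible. This includes the sections obtained by fixing some coordinates.

A set $O$ *separates* a pair $(X,Y)$ if $X\subseteq O$ and $Y\not\subseteq O$. Define subsets of $V^2$ by
$$Y_0=\{x:\mathsf z(0,0,x_1)\},\qquad X_0=\{x\in Y_0:q_0(x_1,x_1,x_2)\}.$$

**Proposition 10 (Separation).** *The machine halts iff some admissible set separates $(X_0,Y_0)$.*

*Proof.* A *position* consists of a diagram on $V^n$ and sets $X\subseteq Y\subseteq V^n$, obtained as follows. The initial position has records $\mathsf z(0,0,x_1)$ and $q_0(x_1,x_1,x_2)$, with sets $X_0$ and $Y_0$. A position is extended by choosing a rule $\rho$ and an affine map $p:V^n\to V^4$. Each $S\in\{X,Y\}$ is replaced by
$$S'=\{(x,v):x\in S,\ v\in H_\rho(p(x))\}.$$
The new record is the conclusion of $\rho$, with parameters $p(x)$ and $v=x_{n+1}$. Its *premise* is the corresponding instance of the premise of $\rho$.

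In every position $X^\circ\subseteq X$, and points of $X$ and $Y$ extend through all later steps. Call a condition *live* if it holds throughout $X$ but not throughout $Y$. Liveness is unaffected by extending the position.

*Step 1: separation amounts to a live final atom.* We have $S\subseteq\Box_{\rho,p}O$ iff $S'\subseteq O$. So $\Box_{\rho,p}O$ separates $(X,Y)$ iff $O$ separates $(X',Y')$. If an intersection separates a pair, one of its factors does. Neither the empty set nor the whole space separates the pair of a position. By induction on admissible sets in one direction, and on extensions in the other, an admissible set separates $(X_0,Y_0)$ iff some position has a live atom with label $q_{\rm fin}$.

*Step 2: records and premises.* Let $i\ge3$ and $S\in\{X,Y\}$. Record $i$ holds throughout $S$ iff its premise does. One direction is the definition of $H_\rho$. For the other, suppose the premise is false at a point of $S$. Keep the first $i-1$ coordinates. Every $x_i$ is now allowed, so by (R1) we can choose one violating record $i$, and then extend to a point of $S$.

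Thus record $i$ is live iff its premise is live. Every record labeled $\mathsf s$ or $\mathsf z$ holds throughout $Y$. Record 2 is live by (R1).

*Step 3: live atoms describe reachable configurations.* Give some indices numerical values. Index 1 has value 0. If record $j$ is $\mathsf s(x_i,0,x_j)$ and $i$ has value $t$, then $j$ has value $t+1$. No other values are assigned. We claim that every live atom is a record $q(x_i,x_j,x_k)$, where $i$ and $j$ have values $t_1$ and $t_2$ and the configuration $(q,t_1,t_2)$ is reachable.

A live atom is not trivial, so by Lemma 9 it is a record. We argue by induction on its index $k$. Record 1 is not live, and the claim holds for record 2.

If $k\ge3$, the premise is live, so the record comes from an instruction. By symmetry assume that the instruction concerns counter 1. Both atoms of the premise hold throughout $X$. By Lemma 9, the second is trivial or is a record labeled $\mathsf s$ or $\mathsf z$. Either way it holds throughout $Y$.

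The first atom is therefore live. It involves only coordinates before $k$, so it is an earlier record. By induction, $a=x_i$ and $b=x_j$, and these indices give a reachable configuration $(q,t_1,t_2)$.

The second atom now has $x_i$ as an entry. It is therefore not trivial, and must be a record.

- If it is $\mathsf s(x_i,0,w)$, then $w=x_l$ for an index $l$ of value $t_1+1$.
- If it is $\mathsf s(w,0,x_i)$, then it is record $i$. Since $i$ has a value, $t_1>0$ and $w=x_l$ for an index $l$ of value $t_1-1$.
- If it is $\mathsf z(0,0,x_i)$, then $i=1$ and $t_1=0$.

In each case record $k$ describes the result of a legal machine step. This proves the claim.

*Step 4: reachable configurations have live records.* Start with record 2 and follow a computation. Before an increment, apply the successor rule to the coordinate representing the counter. For a decrement or a zero test, the required record labeled $\mathsf s$ or $\mathsf z$ is already present. Then apply the rule of the instruction, with the appropriate projections $x_i$ as parameters and $x_1$ for any unused parameter. Its premise is live, and so is its conclusion.

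Steps 1, 3, and 4 prove the proposition. ∎

## 7 Undecidability of Functional Completeness

**Theorem 11 (Undecidability Theorem).** *Completeness of finite sets is $\Sigma_1$-complete for elements of order at most four in $\mathcal T_0$ and $\mathcal U_0$. It is $\Sigma_1$-complete for elements of order at most three in $\mathcal T_n$ and $\mathcal U_n$, for each finite $n\ge2$.*

*Proof.* Membership in $\Sigma_1$ was noted after Lemma 2. Given a machine, we compute a finite set $B$ that is complete iff the machine halts. We use a type $\sigma$, two of whose elements are the *bits* $0,1\in\mathbb F_2$, and a type $\omega$ of *answers*.

- If $n\ge2$, let $\sigma=\imath$ and choose two individuals as bits. Let $\omega=o$, with $\mathrm{yes}=1$ and $\mathrm{no}=0$. An answer is *positive* if it is 1.
- If $n=0$, let $\sigma=\omega=\kappa$. The bit $b$ is the function $y\mapsto y+b$. Let $\mathrm{yes}$ be the identity and $\mathrm{no}$ the constant function 0. An answer is *positive* if it is a bijection, that is, a bit.

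In neither case is $\bot$ positive. A vector in $V$ is supplied as $c$ bits. For $t:\sigma^m\to\omega$, let $\mathrm{Pos}(t)\subseteq\mathbb F_2^m$ be the set of tuples of bits on which $t$ gives a positive answer.

The set $B$ has the following members.

1. An element $\Gamma:\sigma^{3c}\to\omega$. It answers yes if its arguments are bits forming a member of $R_{q_{\rm fin}}$, and no otherwise.
2. For each rule $\rho$, an element $\Phi_\rho:\sigma^{4c}\to(\sigma^c\to\omega)\to\omega$. On arguments $p,t$ it answers yes if $p$ consists of bits and $H_\rho(p)\subseteq\mathrm{Pos}(t)$, and no otherwise.
3. For each $g\in G$, an element $\Psi_g$ that takes $t:\sigma^{2c}\to\omega$ and returns $g$ if $\mathrm{Pos}(t)$ separates $(X_0,Y_0)$. Otherwise it returns the element $g_0$ of the same type as $g$ whose value, after all arguments are supplied, is always the truth value 0 or the individual bit 0.

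The tables are computable, and the orders are as stated.

*Suppose the machine halts.* Take the position built in Step 4 of Proposition 10, with rules $\rho_3,\dots,\rho_r$, parameters $p_3,\dots,p_r$, and live atom $q_{\rm fin}(x_i,x_j,x_k)$. Read each $x_l$ as a block of $c$ variables of type $\sigma$. All the parameters are projections, so
$$t=\lambda x_1x_2.\ \Phi_{\rho_3}\,p_3\,\bigl(\lambda x_3.\ \cdots\ \Phi_{\rho_r}\,p_r\,(\lambda x_r.\ \Gamma\,x_i\,x_j\,x_k)\cdots\bigr)$$
is a $B$-term. The set $\mathrm{Pos}(t)$ results from the truth set of the live atom by the corresponding $\Box$ operations. It therefore separates $(X_0,Y_0)$. Hence $\Psi_g\,t$ defines $g$ for each $g\in G$, and $B$ is complete.

*Suppose the machine does not halt.* We give an invariant in which every member of $B$ is good. Always $\Delta(X)=\{X\}$, so the same argument applies to total and partial frames.

*Case $n\ge2$.* The worlds are the spaces $\mathbb F_2^m$, with all affine maps. The good families of type $\imath$ are the bit-valued affine forms. Those of type $o$ are the characteristic functions of admissible sets.

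We check (†). The element $\Gamma$ is good by the definition of admissibility. Let $T$ be a good family of type $\sigma^j\to\omega$ over $\mathbb F_2^m$. Pass to $\mathbb F_2^{m+j}$ and apply $T$ to the new coordinates. This shows that
$$O_T=\{(x,v):v\in\mathrm{Pos}(T(x))\}$$
is admissible. On good arguments $p,T$, the output of $\Phi_\rho$ is the characteristic function of $\Box_{\rho,p}O_T$, so $\Phi_\rho$ is good.

Each section $\mathrm{Pos}(T(x))$ is also admissible. When $j=2c$, no such section separates $(X_0,Y_0)$, by Proposition 10. Thus $\Psi_g\cdot T$ is constantly $g_0$, which is good.

By Lemma 3, with constant families for dummy variables, every definable element is good. An element of type $\imath\to\imath\to\imath$ that multiplies bits is not good. So $B$ is incomplete.

*Case $n=0$.* The worlds are the sets $\mathbb F_2^m\times\{0,1\}^k$ with $k\ge1$, whose points we write $(x,y)$. A map acts separately on the two factors. It is affine on the first, and its components on the second are projections.

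A Boolean family $A$ is good if there are an index $j$, an affine form $\ell$, and an admissible set $O$ such that
$$A(x,y)=y_j+\ell(x)\quad(x\in O),\qquad A(x,\cdot)\text{ is constant}\quad(x\notin O).$$
This property is preserved by maps. Constant families are good, with $O=\emptyset$. We need two facts about type $\kappa$.

(i) *If $O$ is admissible and $\ell$ is affine, then the family equal to the bit $\ell(x)$ for $x\in O$, and to* no *elsewhere, is good.* This form is preserved by maps. Applying such a family to a good Boolean family with data $(j,\ell',O')$ gives one with data $(j,\ell+\ell',O\cap O')$.

(ii) *For every good $F$ of type $\kappa$ there are an admissible $O$ and an affine $\ell$ such that $F(x,y)$ is positive exactly when $x\in O$, and is then the bit $\ell(x)$.* To see this, apply $F$ to a new coordinate $y_{k+1}$, and let $(j,\ell,O)$ be data for the result. If $j=k+1$, then $O$ and $\ell$ have the required property. If $j\le k$, every $F(x,y)$ is a constant function, and the empty set has the required property.

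By (i), each coordinate of the first factor is a good family of bits. Let $T$ be good of type $\sigma^j\to\omega$. Applying it to $j$ new such coordinates and using (ii), we find that $\mathrm{Pos}(T(x,y))$ is independent of $y$, and that the corresponding set $O_T$ is admissible.

Suppose the bit arguments of $\Phi_\rho$ are good. By (ii) they have admissible sets $O_1,\dots,O_{4c}$, and their affine forms constitute a map $p$. The output is yes on
$$O_1\cap\dots\cap O_{4c}\cap\Box_{\rho,p}O_T$$
and no elsewhere. It is good by (i). The same argument applies to $\Gamma$, with an affine preimage of $R_{q_{\rm fin}}$ as the last set. As before, no section of $O_T$ separates $(X_0,Y_0)$, so $\Psi_g\cdot T$ is the good constant family $g_0$.

Thus every definable element is good. The element $\mathrm{nand}$ is not good, since its application to the good families $y_1$ and $y_2$ depends on both. So $B$ is incomplete. ∎

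**Corollary 12 (Single Constants).** *In $\mathcal T_0$ and in $\mathcal U_0$, deciding whether a single element of order at most four is complete is a $\Sigma_1$-complete problem.*

*Proof.* List the set $B$ above as $F_1,\dots,F_r$, and write the type of $F_j$ as $\bar\tau_j\to\kappa$. Define
$$\Theta:(o^r\to o)\to\bar\tau_1\to\dots\to\bar\tau_r\to\kappa.$$
On arguments $s,\bar a_1,\dots,\bar a_r$, its result is $F_j\cdot\bar a_j$ if the Boolean function computed by $s$ depends on its $j$th argument and on no other. Otherwise its result is no. The order of $\Theta$ is four.

Supplying the $j$th projection for $s$, and dummy terms for the unused arguments, defines $F_j$ from $\Theta$. So $\{\Theta\}$ is complete if the machine halts.

Otherwise, use the last invariant. Applying a good family of type $o^r\to o$ to $r$ new Boolean coordinates shows that it depends on exactly one fixed argument when $x$ lies in some admissible set $O$, and is constant elsewhere. Here $O$ may be empty. On good arguments, the output of $\Theta$ is therefore a good family $F_j\cdot\bar A_j$, composed with the family that is the identity on $O$ and no elsewhere. The latter is good by (i), and hence so is the composite. Thus $\Theta$ is good and cannot define $\mathrm{nand}$. ∎

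Theorems 4, 7, and 11 and Corollary 12 together prove the Main Theorem.

**Note 4 (Why Order Four).** The reduction needs bits that constants can inspect by arbitrary relations, while terms can combine them only affinely. Individuals provide such bits directly. Truth values do not, because a Boolean test on truth values is itself a connective. Identity and negation do provide them, at the cost of one order. ■

## 8 Conclusion

Post's criterion extends from connectives to generalized quantifiers over the truth values, both for total functions and under Farmer's semantics of undefinedness. It has no effective extension to the next order, where even a single complete constant cannot be recognized by an algorithm. With a finite domain of at least two individuals, the boundary lies one order lower.

Undefinedness leaves these boundaries unchanged, but it changes which primitives suffice. The criterion must account for domains as well as truth values, and the conventions for improper descriptions make equality a defined notion of $\mathcal Q^{\rm u}_0$.

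We have not treated frames with exactly one individual, and we have not determined the complexity of the decidable cases.
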